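# Kernel Fisher's Discriminant Analysis as a Bayes Classifier for Effective Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel Fisher's linear discriminant analysis (KFLDA) has been justified as a Bayes classifier on the assumption that the embedded groups are Gaussian (Huang, Hwang and Lin, 2005). We drop this assumption and find what the method converges to for an arbitrary distribution. Join the $k$ groups in an electrical network whose conductances are expected products of posterior probabilities. Then KFLDA converges to the Bayes classifier for a loss in which the cost of confusing two groups is their effective resistance, less an offset that favors rare groups.

This description yields sharp statements about misclassification. No sequence of kernels and ridge parameters is universally Bayes consistent unless there are exactly two equally likely groups. For any number of equally likely groups the limiting risk is at most twice the Bayes risk. The constant two is optimal, and the bound has a finite-sample form for every bounded kernel. For unrestricted priors, the worst limiting risk at Bayes risk $r$ is $(1+o(1))\min\{1,(k-1)/(2\log(1/r))\}$ as $r\to0$, uniformly in $k$. A change of intercept restores the factor two for all priors.

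*Key words and phrases:* Bayes consistency, Cover–Hart inequality, Dirichlet problem, effective resistance, imbalanced groups, kernel Fisher's discriminant analysis.

## 1 Introduction

A classifier for $k$ groups is judged against the Bayes rule, which picks the group of highest posterior probability. Fisher's linear rule attains this standard for normal groups with a common covariance. Its kernel version, KFLDA, applies the same rule after mapping the inputs into a reproducing kernel Hilbert space (RKHS). It is due to Mika, Rätsch, Weston, Schölkopf and Müller (1999) and Baudat and Anouar (2000), and is a close relative of flexible discriminant analysis (Hastie, Tibshirani and Buja, 1994). Huang, Hwang and Lin (2005) sought a statistical explanation of its success. They derived it as a Bayes classifier for Gaussian measures on the RKHS, and supported this model by showing that random projections of kernel data are nearly normal. The Fisher direction is not random, however, so the relation between KFLDA and the Bayes rule of the actual distribution was left open.

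Later theory has mostly concerned two groups, where the Fisher direction is a least squares direction. Harchaoui, Bach and Moulines (2008) studied the associated two-sample test. Lapanowski and Gaynanova (2019) bounded the squared-error risk, and Kim, Lee and Liang (2020) identified population discriminants for polynomial and Gaussian kernels. Santoro, Waghmare and Panaretos (2025) showed that, for a universal kernel, the Gaussian measures built from the kernel moments of distinct non-atomic distributions are mutually singular. We know of no distribution-free comparison between the error rate of multi-group KFLDA and the Bayes risk.

We obtain such a comparison by showing that each pairwise Fisher discriminant solves an empirical Dirichlet problem. Its limit is a voltage in a network whose nodes are the groups, and the limit does not depend on the kernel. For equal priors, the maximum principle then shows that KFLDA agrees with the Bayes rule wherever one group has posterior probability above one half. This gives the factor two that Cover and Hart (1967) proved for the nearest neighbor rule. For unequal priors the Gaussian intercept can be very harmful: we give an example with Bayes risk 0.21% and limiting KFLDA risk above 98%.

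Several ingredients are classical. Otsu (1975) showed that optimal nonlinear discriminant features are linear in the posterior probabilities. The computation of Fisher's distances by regression, with a correction by reciprocal group proportions, goes back to Breiman and Ihaka (1984) and Hastie, Buja and Tibshirani (1995). Our Proposition 1 is a pairwise form of that identity. Our sampling bound uses the leave-one-out method, as in Zhang (2003). A different multi-group method, the Crammer–Singer support vector machine, is also known to be consistent in the presence of a majority group and inconsistent in general (Liu, 2007). The contributions here are the resistance description of the limit, the impossibility theorem for all kernels, and the sharp risk bounds.

Section 2 reviews KFLDA, and Section 3 introduces the network. Section 4 rewrites the method as a Dirichlet problem, and Section 5 works out the extremal examples. Section 6 states the theorems, whose proofs are collected in the Appendix.

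## 2 Review: KFLDA in RKHS

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be iid in $\mathbb R^p\times\{1,\ldots,k\}$, with $k\ge2$. Write $q_i=P(Y=i)>0$, $\eta_i(x)=P(Y=i\mid X=x)$ and $\eta=(\eta_1,\ldots,\eta_k)'$. Nothing else is assumed about the distribution. A rule $g$ has risk $\mathcal E(g)=P\{g(X)\ne Y\}$, computed conditionally on the training sample when $g$ depends on it. The Bayes risk is $\mathcal E^*=E\{1-\max_i\eta_i(X)\}$.

Let $\kappa$ be a measurable positive definite kernel with separable RKHS $\mathcal H_\kappa$ and $\bar\kappa=\sup_x\kappa(x,x)<\infty$. Put $\Gamma(x)=\kappa(x,\cdot)$. In a training sample of size $n$, let group $i$ have size $n_i$, proportion $\hat q_i$ and embedded mean $\hat m_i$. The pooled covariance operator is

$$\hat\Lambda=\frac1n\sum_{a=1}^n(\Gamma(X_a)-\hat m_{Y_a})\otimes(\Gamma(X_a)-\hat m_{Y_a}).$$

For a ridge parameter $\lambda>0$, the KFLDA rule $\hat g(x)$ chooses a group minimizing

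$$D_i(x)=\langle\Gamma(x)-\hat m_i,(\hat\Lambda+\lambda)^{-1}(\Gamma(x)-\hat m_i)\rangle-2\log\hat q_i.\tag{1}$$

We set $D_i=\infty$ if $n_i=0$. Other regularizations are discussed in Remark 2.

The richness of the kernel is measured by

$$\mathcal A(\kappa,\lambda)=\sup_{h\in[0,1]^k}\ \inf_{f\in\mathcal H_\kappa,\,b\in\mathbb R}\left\{E(f(X)+b-h'\eta(X))^2+\lambda\|f\|^2\right\}.$$

For the limit theorem we assume

$$\mathcal A(\kappa_n,\lambda_n)\to0,\qquad \bar\kappa_n/(n\lambda_n)\to0.\tag{2}$$

The RKHS of a Gaussian kernel is dense in $L_2$ of every probability measure (Steinwart and Christmann, 2008, Theorem 4.63). For a fixed Gaussian kernel, (2) therefore holds for every distribution when $\lambda_n\to0$ and $n\lambda_n\to\infty$.

Shrinking windows are also allowed. Take $\kappa_n(x,u)=\sigma_n^{-p}\exp\{-\|x-u\|^2/(2\sigma_n^2)\}$ with $\sigma_n\le1$. The squared norm is a constant times $\int|\hat f(\omega)|^2e^{\sigma_n^2\|\omega\|^2/2}d\omega$, which decreases as the window shrinks. Hence (2) holds when $\lambda_n\to0$ and $n\sigma_n^p\lambda_n\to\infty$.

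## 3 Overlap network and effective resistance

**Definition 1 (Overlap network)** *The overlap network has nodes $1,\ldots,k$ and conductances $c_{ij}=E\{\eta_i(X)\eta_j(X)\}$ for $i\ne j$.*

Its Laplacian is $L=\mathrm{diag}(q)-E\eta\eta'$, and

$$h'Lh=\sum_{i<j}c_{ij}(h_i-h_j)^2=E(h_Y-h'\eta(X))^2.$$

The effective resistances are defined by $R_{ii}=0$ and

$$1/R_{ij}=\min\{h'Lh:\ h_i=1,\ h_j=0\},\qquad i\ne j.\tag{3}$$

Thus $R_{ij}=\infty$ for groups in different connected components. Let $h^{ij}$ be the unique minimizer in (3) that vanishes off the component of $i$. We use the standard facts (Doyle and Snell, 1984; Klein and Randić, 1993)

$$h^{ij}\in[0,1]^k,\qquad Lh^{ij}=\frac{e_i-e_j}{R_{ij}},\qquad R_{ij}=(e_i-e_j)'L^+(e_i-e_j).\tag{4}$$

Here $e_i$ is a coordinate vector, $L^+$ is the Moore–Penrose inverse, and the last identity applies within a component.

For almost every $x$, all groups with $\eta_l(x)>0$ lie in one component, denoted by $C(x)$. Define

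$$U_{ij}(x)=\sum_lh^{ij}_l\eta_l(x),\qquad \rho_i(x)=\sum_{l\in C(x)}R_{il}\eta_l(x).$$

On a component containing $i$ and $j$, the vector $R_{ij}h^{ij}$ differs from $L^+(e_i-e_j)$ by a constant. Expanding (4) gives $R_{jl}-R_{il}=R_{ij}(2h^{ij}_l-1)$ there. Hence

$$\rho_j(x)-\rho_i(x)=R_{ij}\{2U_{ij}(x)-1\},\qquad i,j\in C(x).\tag{5}$$

**Definition 2 (Resistance rule)** *Let $\psi(q)=1/q+2\log q$. A resistance rule is a measurable rule that chooses, at almost every $x$, a group minimizing*

$$S_i(x)=\rho_i(x)-\psi(q_i).$$

These are the Bayes rules when assigning a member of group $l$ to group $i$ costs $R_{il}-\psi(q_i)$. The offset always favors the rarer group:

$$0<\psi(a)-\psi(b)<1/a-1/b\qquad\text{if }0<a<b,\ a+b\le1.\tag{6}$$

Indeed, $0<2\log(b/a)<2(b-a)/\sqrt{ab}\le(b-a)/(ab)$.

**Example 1 (Three normal groups)** Take equally likely groups $N(-\mu,1)$, $N(0,1)$ and $N(\mu,1)$, with $\mu>0$. Since $\eta_1\eta_3=e^{-\mu^2}\eta_2^2$, we have $\eta_2(\eta_1+\eta_3)/2>\eta_1\eta_3$. So $c_{12}=c_{23}>c_{13}$, and the series and parallel laws give $R_{13}/R_{23}=2c_{12}/(c_{12}+c_{13})>1$. At the Bayes boundary $x=-\mu/2$,

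$$S_1-S_2=(R_{13}-R_{23})\eta_3>0.$$

A resistance rule thus rejects group 1 on an interval where it is the unique Bayes choice. By Theorem 1 below, KFLDA is inconsistent here, although Fisher's original linear rule is consistent.

## 4 Methodology

### 4.1 KFLDA as a Dirichlet problem

Fix $i\ne j$. Give group $i$ the score one and group $j$ the score zero, and leave the other scores free:

$$\min_{f\in\mathcal H_\kappa,\ b\in\mathbb R,\ h_i=1,\ h_j=0}\ \frac1n\sum_{a=1}^n(f(X_a)+b-h_{Y_a})^2+\lambda\|f\|^2.\tag{7}$$

When all groups are observed, the solution $(\hat f,\hat b,\hat h)$ is unique. Write $\hat U_{ij}=\hat f+\hat b$, and denote the minimal value by $1/\hat R_{ij}$.

**Proposition 1** *If all groups are observed, then*

$$\hat R_{ij}=\langle\hat m_i-\hat m_j,(\hat\Lambda+\lambda)^{-1}(\hat m_i-\hat m_j)\rangle+1/\hat q_i+1/\hat q_j,$$

$$D_j(x)-D_i(x)=\hat R_{ij}\{2\hat U_{ij}(x)-1\}+\psi(\hat q_i)-\psi(\hat q_j).\tag{8}$$

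### 4.2 An adjusted intercept

Let $\tilde g(x)$ minimize $D_i(x)+\psi(\hat q_i)$ over the observed groups. This amounts to replacing $-2\log\hat q_i$ in (1) by $+1/\hat q_i$, so no new computation is needed. For equal group sizes the two rules coincide. For two groups, $\tilde g$ is the usual least squares classifier. Theorem 5 gives a guarantee for $\tilde g$ that covers every $k$ and all priors.

## 5 Examples

**Example 2 (Many diffuse groups)** Take $k=M+N$ equally likely groups, with $M,N\ge2$, and put $r=M/k$. Choose distinct points $u_1,\ldots,u_N,z_1,\ldots,z_N$. Group $i\le N$ puts mass $1-r$ at $u_i$ and mass $r$ at $z_i$. The other $M$ groups, called diffuse, are uniform on $\{z_1,\ldots,z_N\}$. Since $r\ge1/N$, group $i$ is a Bayes choice at both $u_i$ and $z_i$, and $\mathcal E^*=r$.

Put $t=\eta_i(z_i)=(1-r)/(2-r)$, so that $r(1-t)=1-2t$. Let $\bar e$ be the uniform probability vector on the diffuse groups. For $i\le N$ and distinct diffuse groups $j,j'$,

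$$kLe_i=(1-2t)(e_i-\bar e),\qquad kL(\bar e-e_j)=\bar e-e_j.$$

By (4), $R_{jj'}/k=2$ and $R_{ij}/k=(1-2t)^{-1}+1-1/M$. At $z_i$ we get

$$(\rho_i-\rho_j)/k=(1-2t)R_{ij}/k-2(1-t)(1-1/M)=1/M>0.$$

Any other group $i'\le N$ has $\rho_{i'}=\rho_i+tR_{ii'}$ there. Hence every resistance rule chooses a diffuse group at $z_i$, and it chooses $i$ at $u_i$. Its risk is

$$2r-r^2-1/k.\tag{9}$$

As $k\to\infty$, this approaches the Cover–Hart curve $2r-r^2$.

**Example 3 (Imbalanced groups)** Take a majority group 0 with $q_0\ge1/2$, and rare groups $1,\ldots,m$ of small probability $\alpha$ each. Rare group $i$ is concentrated at $z_i$. Let

$$P(X=z_i,Y=0)=w,\qquad 1/w=2\log(1/\alpha)+3,$$

and put the rest of group 0 at a separate point. As $\alpha<w$, the Bayes risk is $m\alpha$. The network is a star with $R_{0i}=1/\alpha+1/w$, so

$$S_i(z_i)=2\log(1/\alpha),\qquad S_0(z_i)=1/w-\psi(q_0)\ge1/w-2>S_i(z_i).$$

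Every resistance rule therefore has risk at least $mw$. With $\alpha=10^{-4}$ and $m=21$, the Bayes risk is $0.0021$, while $mw>0.98$.

Atoms are inessential in both examples. Replacing them by smooth densities with disjoint supports does not change the law of $\eta(X)$.

## 6 Theory of KFLDA

### 6.1 The limiting classifier

Let $q_{\min}=\min_iq_i$, let $G$ be the event that $n_l\ge nq_l/2$ for all $l$, and put

$$\epsilon_n=4\mathcal A(\kappa,\lambda)+\frac{4\bar\kappa}{n\lambda}+\frac2{nq_{\min}}+ke^{-nq_{\min}/8}.$$

**Proposition 2** *If $\epsilon_n\le1$, then $P(G^c)\le\epsilon_n$ and, for all $i\ne j$,*

$$E\left[1_G\,1\{Y=i\}\,(\hat U_{ij}(X)-U_{ij}(X))^2\right]\le\epsilon_n.$$

No eigenvalue of $L$ enters this bound. It remains useful when some groups are separable or nearly so.

**Theorem 1 (Limit of KFLDA)** *Assume (2). For every $j$,*

$$D_j(X)-\min_iD_i(X)\ \longrightarrow\ S_j(X)-\min_iS_i(X)$$

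*in probability in $[0,\infty]$. In particular, $\hat g(X)$ minimizes $S_i(X)$ with probability tending to one. Every limit point of $E\mathcal E(\hat g)$ lies between the smallest and the largest risk of a resistance rule. These two risks are equal if the minimizer is almost surely unique.*

**Remark 1 (the Gaussian model)** For distinct groups in one component, put

$$\Delta_{ij}^2=R_{ij}-1/q_i-1/q_j.$$

The proof shows that this is the limiting squared Mahalanobis distance between the two means. The limiting Fisher variate $R_{ij}U_{ij}(X)$ is bounded, so it is never nondegenerate normal. For two equally likely groups, the Gaussian model predicts an error of at most $e^{-\Delta_{12}^2/8}$. In fact every rule has error at least $1/(\Delta_{12}^2+4)$, by Lemma 1 in the Appendix.

**Remark 2 (other regularizations)** Proposition 1 is algebraic. It holds for any finite-dimensional function space and nonnegative quadratic penalty, possibly data dependent, for which the penalized pooled covariance is invertible. This includes the principal component, random subset and coefficient ridge versions in Huang, Hwang and Lin (2005).

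Suppose that the network is connected. Suppose also that, for each $h$, the corresponding regression of $h_Y$ on $X$ has fitted value tending to $h'\eta(X)$ and minimal objective tending to $h'Lh$, in probability. The fit is linear in $h$, the minimal objective is quadratic in $h$, and the minimizer in (3) is continuous in the matrix. Thus $\hat U_{ij}(X)\to U_{ij}(X)$ and $\hat R_{ij}\to R_{ij}$, and the conclusion of Theorem 1 holds for that version too.

### 6.2 Bayes consistency

The next theorem does not assume (2). It allows any nonrandom sequence of kernels, window widths and positive ridge parameters.

**Theorem 2** *Fix the priors $q_1,\ldots,q_k$. There is a sequence $(\kappa_n,\lambda_n)$ such that $E\mathcal E(\hat g)\to\mathcal E^*$ for every distribution with these priors if and only if $k=2$ and $q_1=q_2$. In all other cases, every sequence fails for a distribution whose inputs take at most three values.*

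Inconsistency is not confined to special distributions.

**Proposition 3** *Assume (2), and suppose that the support of $\eta(X)$ is the whole probability simplex. Then KFLDA is Bayes consistent if and only if all $q_i$ are equal and all $c_{ij}$, $i\ne j$, are equal. If the conductances are not all equal, adding fixed constants to the scores $D_i$ cannot make it consistent.*

The support condition holds, for instance, for normal groups with a common nonsingular covariance and affinely independent means.

### 6.3 Distribution-free risk bounds

#### 6.3.1 Equal priors

For $0<r<1$, let $\phi(r)$ be the supremum of the risks of resistance rules, over all $k$ and all distributions with equal priors and $\mathcal E^*\le r$.

**Theorem 3** *Let the priors be equal and let $g$ be a resistance rule.*

*(1) The rule $g$ agrees with the Bayes rule almost everywhere on $\{\max_i\eta_i>1/2\}$, and $\mathcal E(g)\le2\mathcal E^*$.*

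*(2) We have $(\mathcal E(g)-\mathcal E^*)^2\le1-1/k-\mathcal E(g)$. In particular, $g$ is never worse than guessing.*

*(3) We have $2r-r^2\le\phi(r)\le\min\{2r,\ 1-r^2(1-r)^2\}$. Hence $\phi(r)\sim2r$ as $r\to0$, and $1-\phi(r)\sim(1-r)^2$ as $r\to1$.*

In the worst case, then, the error doubles in easy problems and the accuracy is squared in hard ones. We do not determine $\phi(r)$ exactly for intermediate $r$.

#### 6.3.2 Arbitrary priors

Let $\Phi_k(r)$ be the supremum of the risks of resistance rules over all distributions with $k$ groups and $\mathcal E^*\le r$.

**Theorem 4** *As $r\to0$, uniformly in $k\ge2$,*

$$\Phi_k(r)=(1+o(1))\min\left\{1,\ \frac{k-1}{2\log(1/r)}\right\}.$$

The lower bounds in Theorems 3 and 4 come from Examples 2 and 3, where they hold for every resistance rule. By Theorem 1, both theorems therefore describe the worst limiting risk of KFLDA itself.

#### 6.3.3 Finite samples

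**Theorem 5** *For every distribution, every kernel as in Section 2, every $\lambda>0$ and every $n$,*

$$E\mathcal E(\tilde g)\le2\mathcal E^*+5k\sqrt{\epsilon_n}.$$

*If the priors are equal, the same bound holds for $\hat g$.*

The remainder tends to zero under (2). If each $\eta_i$ belongs to $\mathcal H_\kappa$ up to a constant, then $\mathcal A(\kappa,\lambda)=O(\lambda)$, and $\lambda=n^{-1/2}$ makes the remainder $O(n^{-1/4})$. By (9), no constant smaller than two works for all $k$.

## Appendix

**Proof of Proposition 1:** Put $A=\hat\Lambda+\lambda$ and $w=A^{-1}(\hat m_i-\hat m_j)$, and let $R$ denote the expression claimed for $\hat R_{ij}$. The objective in (7) equals

$$\langle f,Af\rangle+\sum_l\hat q_l(\langle f,\hat m_l\rangle+b-h_l)^2.$$

Take $f=w/R$, and choose $b$ so that

$$\langle f,\hat m_j\rangle+b=\frac1{\hat q_jR},\qquad\langle f,\hat m_i\rangle+b=1-\frac1{\hat q_iR}.$$

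The two equations are compatible by the definition of $R$. Put $h_l=\langle f,\hat m_l\rangle+b$ for $l\ne i,j$. All free derivatives vanish at this point, so it is the minimizer. The value is $R/R^2=1/R$.

Adding the two displayed equations gives

$$R\{2\hat U_{ij}(x)-1\}=2w(x)-\langle w,\hat m_i+\hat m_j\rangle+1/\hat q_j-1/\hat q_i.$$

By (1), $D_j(x)-D_i(x)=2w(x)-\langle w,\hat m_i+\hat m_j\rangle+2\log(\hat q_i/\hat q_j)$. This proves (8). □

**Proof of Proposition 2:** Chernoff's inequality gives $P(G^c)\le ke^{-nq_{\min}/8}$. For a fixed function $u$ and vector $h$, let

$$J(u,h)=E(u(X)-h_Y)^2=E(u(X)-h'\eta(X))^2+h'Lh.$$

Under the constraints $h_i=1$ and $h_j=0$, this quadratic form is minimized by $(U_{ij},h^{ij})$. The minimum $1/R_{ij}$ is at most $1/4$, since it is the mean conditional variance of a variable in $[0,1]$. By orthogonality at the minimizer, every such pair $(u,h)$ satisfies

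$$J(u,h)-1/R_{ij}=J(u-U_{ij},h-h^{ij})\ge E[1\{Y=i\}(u-U_{ij})^2(X)].\tag{10}$$

Let $V_{n+1}$ be the minimum, under the same constraints, of

$$\sum_{a=1}^{n+1}(f(X_a)+b-h_{Y_a})^2+n\lambda\|f\|^2.$$

The residuals of this fit are unique and exchangeable. Each therefore has mean square at most $EV_{n+1}/(n+1)$.

On $G$, compare this fit with the fit (7) to the first $n$ observations. Let $l=Y_{n+1}$. By the rank-one update formula, adding the last observation divides its residual by $1+H$, where

$$H=\sup_{(f,b,h)\neq0:\ h_i=h_j=0}\ \frac{(f(X_{n+1})+b-h_l)^2}{\sum_{a\le n}(f(X_a)+b-h_{Y_a})^2+n\lambda\|f\|^2}.$$

With $y=\langle f,\hat m_l\rangle+b-h_l$, the numerator is $(y+\langle f,\Gamma(X_{n+1})-\hat m_l\rangle)^2$. The denominator is at least $n_ly^2+n\lambda\|f\|^2$. The Cauchy–Schwarz inequality gives

$$H\le\frac1{n_l}+\frac{4\bar\kappa}{n\lambda}\le\nu:=\frac2{nq_{\min}}+\frac{4\bar\kappa}{n\lambda}.$$

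Consequently

$$\frac{P(G)}{R_{ij}}\le E[1_GJ(\hat U_{ij},\hat h)]\le(1+\nu)^2\,\frac{EV_{n+1}}{n+1}.\tag{11}$$

Evaluating the objective at $h^{ij}$ and a nonrandom $(f,b)$ shows that $EV_{n+1}/(n+1)\le1/R_{ij}+\mathcal A$. Since $\nu\le1$,

$$E[1_G\{J(\hat U_{ij},\hat h)-1/R_{ij}\}]\le4\mathcal A+\{3\nu+P(G^c)\}/4\le\epsilon_n.$$

Now apply (10). □

**Proof of Theorem 1:** We first show that $1/\hat R_{ij}\to1/R_{ij}$ in probability. Let $Z_n$ be the minimal value of (7), which is defined even when a group is missing. By (2) there are nonrandom $f_n,b_n$ with

$$E(f_n(X)+b_n-U_{ij}(X))^2+\lambda_n\|f_n\|^2\to0.$$

Let $Z_n^\circ\ge Z_n$ be the objective at $(f_n,b_n,h^{ij})$. Its difference from $n^{-1}\sum_a(U_{ij}(X_a)-h^{ij}_{Y_a})^2$ tends to zero in $L_1$. Hence $Z_n^\circ\to1/R_{ij}$ in $L_1$.

Apply (11) with sample size $n-1$ and ridge parameter $n\lambda_n/(n-1)$. This gives $\liminf EZ_n\ge1/R_{ij}$. Therefore $E(Z_n^\circ-Z_n)\to0$, and the claim follows.

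On $\{Y=i\}$ we have $i\in C(X)$ almost surely, and Proposition 2 gives $\hat U_{ij}(X)\to U_{ij}(X)$ in probability. If $j$ is in the component of $i$, then (5) and (8) give $D_j(X)-D_i(X)\to S_j(X)-S_i(X)$ on this event. Otherwise $U_{ij}(X)=1$ on this event and $\hat R_{ij}\to\infty$, so $D_j(X)-D_i(X)\to\infty$.

Thus $D_j(X)-D_Y(X)\to S_j(X)-S_Y(X)$ in $(-\infty,\infty]$ for every $j$. Subtracting the minimum over $j$ proves the first assertion. There are finitely many groups, so a group that does not minimize $S_i(X)$ is chosen with probability tending to zero. The assertions about risk follow from $E\mathcal E(\hat g)=E\{1-\eta_{\hat g(X)}(X)\}$. □

**Proof of Theorem 2:** For two equally likely groups every resistance rule is a Bayes rule. Sufficiency follows from Theorem 1 with a Gaussian kernel and $\lambda_n=n^{-1/2}$.

For necessity, fix a sequence $(\kappa_n,\lambda_n)$ and distinct points $x_1,x_2,x_3$. It suffices to show failure along a subsequence.

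*Unequal priors.* Say $q_1<q_2$. Pass to a subsequence along which $\lambda_n/\|\Gamma(x_1)-\Gamma(x_2)\|^2\to\tau\in[0,\infty]$. Let $P(X=x_1,Y=l)=a_l>0$ for $l=1,2$, and put all remaining mass at $x_2$. With $\mu_l=a_l/q_l<1$, the law of large numbers gives

$$D_2(x_1)-D_1(x_1)\to\frac{(1-\mu_2)^2-(1-\mu_1)^2}{a_1(1-\mu_1)+a_2(1-\mu_2)+\tau}-2\log\frac{q_2}{q_1}.$$

Let $a_1=a_2\downarrow0$. If $\tau=0$, the right side tends to $\psi(q_1)-\psi(q_2)$, which is positive by (6). If $\tau>0$, it tends to $-2\log(q_2/q_1)<0$.

Fix a small common value of $a_1,a_2$ at which the right side is nonzero. Slightly increase $a_l$ for the group with the larger limiting $D_l(x_1)$, without changing the sign. That group is now the unique Bayes choice at $x_1$, and it is rejected with probability tending to one.

*Equal priors and $k\ge3$.* Identify a distribution on the three points with a vector in $\mathbb R^3$. Let $\mathcal Z$ be the plane of vectors with sum zero, and define $B_nz=\sum_sz_s\Gamma(x_s)$ on $\mathcal Z$. If $B_n=0$ infinitely often, the scores do not depend on the input along a subsequence, and consistency fails. Otherwise, for positive definite $W$ on $\mathcal Z$, put

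$$T_n(W)=B_n^*(B_nWB_n^*+\lambda_n)^{-1}B_n.$$

Let $\hat p_l$ be the empirical distribution of group $l$, and let $\hat W=\sum_l\hat q_l(\mathrm{diag}(\hat p_l)-\hat p_l\hat p_l')$. Then

$$D_l(x_1)=(e_1-\hat p_l)'T_n(\hat W)(e_1-\hat p_l)-2\log\hat q_l.\tag{12}$$

If $c\ge1$ and $c^{-1}W\preceq\tilde W\preceq cW$, then $c^{-1}T_n(W)\preceq T_n(\tilde W)\preceq cT_n(W)$. The maps $T_n/\|T_n(I)\|$ are therefore locally bounded and equicontinuous. A subsequence converges locally uniformly to a continuous map $T$ with $\|T(I)\|=1$. By the same inequalities, the nonnegative definite operators $T(W)$ share one null space. Relabel the points so that $d=e_2-e_3$ is outside it.

For $\beta=\pm1/10$ and $\gamma=3\beta/(k-2)$, let

$$p=(\tfrac12,\tfrac14+\beta,\tfrac14-\beta)',\qquad\tilde p=(\tfrac13,\tfrac13-\gamma,\tfrac13+\gamma)'.$$

Give groups 1 and 2 the law $p$, and the others the law $\tilde p$. The pooled matrix $W$ has zero row sums and off-diagonal entries $-\{2p_sp_t+(k-2)\tilde p_s\tilde p_t\}/k$. It is positive definite on $\mathcal Z$, and it is the same for both signs of $\beta$.

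The two values of $\chi=(e_1-p)'T(W)d$ differ by $d'T(W)d/5>0$. Fix the sign of $\beta$ so that $\chi\ne0$. Now change the first two laws to

$$p_1=p+\delta z,\qquad p_2=p-\delta z,\qquad z=\mathrm{sign}(\chi)\,d-\delta(e_1-e_2),$$

with $\delta>0$ small. Group 2 is then the unique Bayes choice at $x_1$.

Let $W_\delta$ be the new pooled matrix. After division by $\|T_n(I)\|$, the quadratic part of $D_2(x_1)-D_1(x_1)$ in (12) tends to $4\delta(e_1-p)'T(W_\delta)z$. This equals $4\delta(|\chi|+o(1))$ as $\delta\to0$, so it is positive for small $\delta$. By symmetry, $\hat q_1\ge\hat q_2$ with probability at least $1/2$. Hence group 2 is rejected at $x_1$ with probability at least $1/2-o(1)$. □

**Proof of Proposition 3:** All conductances are positive. Consider scores $\rho_i+b_i$ with constants $b_i$. By Theorem 1 and the support condition, consistency requires $\rho_i+b_i\le\rho_j+b_j$ wherever $\eta_i$ is the unique largest coordinate. By continuity,

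$$\sum_{l\ne i,j}(R_{il}-R_{jl})\eta_l=b_j-b_i$$

wherever $\eta_i=\eta_j$ exceeds all other coordinates. Those other coordinates range over a set with nonempty interior. So $b_i=b_j$, and $R_{il}=R_{jl}$ for all distinct $i,j,l$.

Thus all resistances are equal. By (4), this holds exactly when $L^+$ is a multiple of the centering matrix, that is, when all conductances are equal. For KFLDA we have $b_i=-\psi(q_i)$, and (6) forces equal priors. Conversely, with equal priors and conductances, $S_i=R_{12}(1-\eta_i)-\psi(1/k)$, so every resistance rule is Bayes. □

**Lemma 1** *(1) For $i\ne j$, $1/R_{ij}\le\mathcal E^*$.*

*(2) Within a component, the numbers $\Delta_{ij}$, with $\Delta_{ii}=0$, are distances between points of a Euclidean space.*

*(3) Let $i\ne j$ lie in one component, and let $g$ be a resistance rule. If $\Delta_{ij}^2/2+\log(q_j/q_i)>0$, then*

$$P\{Y=j,\ g(X)=i\}\le\frac{\Delta_{ij}^2}{\{\Delta_{ij}^2/2+\log(q_j/q_i)\}^2}.$$

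**Proof:** (1) Taking $h=e_i$ in (3) gives $1/R_{ij}\le E\eta_i(1-\eta_i)\le\mathcal E^*$.

(2) Let $Q=\mathrm{diag}(q)$, so that $L\preceq Q$. For $z$ in the range of $L$,

$$z'L^+z=\sup_u(2z'u-u'Lu)\ge z'Q^{-1}z.$$

Thus the form $L^+-Q^{-1}$ is nonnegative on that range. Its value at $e_i-e_j$ is $\Delta_{ij}^2$.

(3) Write $h=h^{ij}$, $U=U_{ij}(X)$ and $R=R_{ij}$. By (4),

$$E(U\mid Y=l)=h_l-\frac{(Lh)_l}{q_l}=h_l-\frac{1\{l=i\}-1\{l=j\}}{q_lR}.$$

Hence $1/R=E(U-h_Y)^2=E\,\mathrm{var}(U\mid Y)+(1/q_i+1/q_j)/R^2$. The variable $Z=RU$ therefore has $E(Z\mid Y=j)=1/q_j$ and $q_j\,\mathrm{var}(Z\mid Y=j)\le\Delta_{ij}^2$. On $\{Y=j,\ g(X)=i\}$ we have $S_j\ge S_i$. By (5), this says

$$Z-1/q_j\ge\Delta_{ij}^2/2+\log(q_j/q_i).$$

Chebyshev's inequality completes the proof. □

**Proof of Theorem 3:** Put $t=\max_i\eta_i(x)$ and $s=\eta_{g(x)}(x)$.

(1) If $\eta_i>1/2$, then $U_{ij}\ge\eta_i>1/2$ by (4). So $\rho_j>\rho_i$ for all $j\ne i$ by (5). If $t\le1/2$, then $1-s\le2(1-t)$. Taking expectations gives the risk bound.

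(2) By Lemma 1, each component has vectors $\mu_i$ such that

$$R_{ij}/k=2\cdot1\{i\ne j\}+\|\mu_i-\mu_j\|^2.$$

With sums over $C(x)$, put $\bar\mu=\sum_i\eta_i\mu_i$ and $\omega=\sum_i\eta_i\|\mu_i-\bar\mu\|^2$. Then

$$\rho_i/k=2(1-\eta_i)+\|\mu_i-\bar\mu\|^2+\omega.\tag{13}$$

Since $g(x)$ minimizes (13), $\|\mu_i-\bar\mu\|^2\ge2(\eta_i-s)_+$ for each $i\in C(x)$. Therefore

$$\sum_i\eta_i|\eta_i-s|=2\sum_i\eta_i(\eta_i-s)_+-\|\eta\|^2+s\le\omega-\|\eta\|^2+s.\tag{14}$$

Averaging (13) with weights $\eta_i$ gives $\sum_i\eta_i\rho_i/(2k)=1-\|\eta\|^2+\omega$. Also, by (4),

$$\frac12E\sum_{i\in C(X)}\eta_i\rho_i=\sum_{i<j:\ c_{ij}>0}c_{ij}R_{ij}=\mathrm{tr}(LL^+)\le k-1.$$

This is Foster's (1949) theorem. It follows that $E(\omega-\|\eta\|^2)\le-1/k$. The left side of (14) is at least $t(t-s)\ge(t-s)^2$. Hence

$$(Et-Es)^2\le Es-1/k,$$

which is the assertion.

(3) The lower bound follows from (9) on taking $M=\lfloor rk\rfloor$ and letting $k\to\infty$. For the upper bound, part (2) gives $Es+\sqrt{Es}\ge Et\ge1-r$. If $\sqrt{Es}<r(1-r)$, the left side would be less than $(1-r)^2+r(1-r)=1-r$. So $Es\ge r^2(1-r)^2$. Together with part (1), this finishes the proof. □

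**Proof of Theorem 4:** Put $\ell=\log(1/r)$. All smallness requirements on $r$ below are independent of $k$.

*Upper bound.* Call group $j$ large if $q_j\ge\ell^{-2}$. There are at most $\ell^2$ large groups, and the others have total probability at most $k\ell^{-2}$. It remains to sum $P\{Y=j,g(X)=i\}$ over large $j$ and $i\ne j$. Pairs in different components contribute zero.

If $\Delta_{ij}^2>\ell^4$, then $\log(q_j/q_i)\ge-2\log\ell\ge-\Delta_{ij}^2/4$. Lemma 1(3) bounds the term by $16\ell^{-4}$. These pairs contribute at most $16k\ell^{-2}$ in total.

Call the remaining pairs close. For a close pair, Lemma 1(1) gives

$$1/r\le R_{ij}\le\ell^4+\ell^2+1/q_i.$$

Hence $q_i\le2r$, and $\log(q_j/q_i)\ge\ell':=\ell-\log(2\ell^2)$. By Lemma 1(3) and the inequality $(a+b)^2\ge4ab$, the pair contributes at most $1/(2\ell')$.

No group $i$ is close to two large groups $j,j'$. Otherwise Lemma 1(2) would give $R_{jj'}\le4\ell^4+2\ell^2<1/r$, contrary to Lemma 1(1). Moreover, the group $i$ in a close pair is not large. There are thus at most $k-1$ close pairs, and

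$$\mathcal E(g)\le\frac{k-1}{2\ell'}+\frac{17k}{\ell^2}=(1+o(1))\frac{k-1}{2\ell}.$$

*Lower bound.* Use Example 3 with $\alpha=r/\ell^2$ and $m=\min\{k-1,\lfloor(1-r)/w\rfloor\}$. Then $w\sim1/(2\ell)$ and $m\alpha\le r/2$. If $m<k-1$, give the unused groups total probability $r/2$, and put each at a point of its own. They are isolated nodes and do not affect the calculation in the example. The Bayes risk is at most $r$, and every resistance rule has risk at least $mw=(1+o(1))\min\{1,(k-1)/(2\ell)\}$. □

**Proof of Theorem 5:** We may assume $\epsilon_n\le1$. Let $g^*$ be a Bayes rule and $t=\max_i\eta_i$. Since $t\le(1-t)+(2t-1)_+$, every rule $g$ satisfies

$$\mathcal E(g)\le\mathcal E^*+E_X[t\,1\{g\ne g^*\}]\le2\mathcal E^*+E_X[(2t-1)_+1\{g\ne g^*\}].\tag{15}$$

Put $\theta=0$ for $g=\tilde g$, and $\theta=\max_{i,j}|\hat q_i-\hat q_j|/(\hat q_i+\hat q_j)$ for $g=\hat g$. Work on $G$, and suppose that $t(x)>1/2$, $g^*(x)=i$ and $g(x)=j\ne i$. Proposition 1 and (6) give $2\hat U_{ij}(x)-1\le\theta$, while (4) gives $U_{ij}(x)\ge t(x)$. Since $2\eta_i(x)>1$, we obtain

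$$2t(x)-1\le\theta+2\Big\{2\sum_{i\ne j}\eta_i(x)(\hat U_{ij}(x)-U_{ij}(x))^2\Big\}^{1/2},$$

where the sum now runs over all ordered pairs. By (15), Jensen's inequality and Proposition 2,

$$E\mathcal E(g)\le2\mathcal E^*+2\sqrt2\,k\sqrt{\epsilon_n}+P(G^c)+E[1_G\theta].$$

Here $P(G^c)\le\sqrt{\epsilon_n}$. For equal priors, $\theta\le\sqrt2\,k\|\hat q-q\|$ on $G$, so $E[1_G\theta]\le k\sqrt{2/n}\le k\sqrt{\epsilon_n}$. The three remainder terms add to at most $5k\sqrt{\epsilon_n}$. □
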